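# Chaining Side Observations in Contextual Unsupervised Sequential Selection: The Optimal Dependence on the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of contextual Unsupervised Sequential Selection (USS) grows with the cascade. Consider $K$ arms, logistic disagreement probabilities in dimension $d$, and a weak dominance margin $\xi$ no larger than the curvature constant of the model. We show that the optimal coefficient of $\log T$ is $\Theta(Kd/\xi^2)$ in the worst case. The constants are universal, so the eigenvalue and curvature factors in the bound of Verma, Hanawal, Szepesvári and Saligrama can be removed, and nothing else can. More generally, a packing functional of the costs determines the coefficient of each cascade up to a factor $O(\log^2K)$. Our algorithm uses the other arms of the cascade as control variates. Some use of the joint feedback is unavoidable: if the disagreements of different pairs are observed with independent noise, the worst-case coefficient becomes $\Omega(K^2d/\xi^2)$.

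## 1 Introduction

A diagnostic or screening system often runs its tests in a fixed order and must decide how many of them each input deserves. If true labels never arrive, the only evidence about a test is how often it disagrees with the others. Verma et al. (2020a) formalized this task as contextual USS. They gave each pair of arms its own logistic model of disagreement and proposed an optimistic algorithm, USS-PD.

Up to loss and noise constants, the main term of their regret bound is
$$\frac{Kd\log T}{\lambda\kappa^2\xi^2},$$
where $\lambda$ is a lower bound on the eigenvalues of the feature second-moment matrices and $\kappa$ is a lower bound on the slope of the link. They summarize it as $O(Kd\log T/\xi^2)$. However, $\lambda$ and $\kappa$ cannot stay constant as the problem grows: always $\lambda\le1/d$, and at most $1+1/\kappa$ arms can ever be optimal. When every arm matters, the displayed term is therefore at least of order $K^3d^2\log T/\xi^2$. The authors suggest that side observations could improve their bound. We find out by how much.

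There are about $K^2d$ unknown parameters, and each can decide the optimal arm at some context. Learning them separately costs $K^2d\log T/\xi^2$. But weak dominance forces an optimal arm to agree often with the arms just after it. With equal costs, the disagreement indicator of a relevant pair then differs from that of a neighbouring pair with probability only $O(1/K)$. Such differences are cheap to estimate, and they can be summed along a chain of coarser and coarser pairs.

We make this precise through a functional $G$ of the costs (Definition 1). For $\xi\le\kappa$, under the normalizations in Condition 1, we prove three results.

1. Every policy has a coefficient of $\log T$ of at least $\Omega(dG/\xi^2)$, even when $\lambda$ has the largest possible order (Theorem 1).
2. If different pairs have independent noise and $\lambda$ is small, the lower bound grows by a factor of order $K$ for every cost vector (Theorem 2).
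3. An algorithm that does not know $\xi$ attains $O(d\min\{K,G\log^2K\}/\xi^2)$ (Theorem 3).

For equal costs with a constant total, $G=\Theta(K)$, so the first and third bounds match.

**Related Work.** *Unsupervised sequential selection.* Hanawal et al. (2017) introduced weak dominance and showed that it does not give uniform learnability as they defined it. Verma et al. (2019, 2020b) proved logarithmic bounds without contexts, and the first of these papers leaves the optimal dependence on $K$ open. The closest work is Verma et al. (2020a), whose model we keep. We know of no published lower bound for that model that grows with $K$.

*Side observations and control variates.* In bandits with feedback graphs, side observations supply samples of other actions (Mannor and Shamir, 2011; Wu et al., 2015). Here they also reduce variance, as in Verma and Hanawal (2021), Verma et al. (2023) and Saad et al. (2023). The gains in those works depend on whatever correlation the instance happens to have. In USS the correlation follows from the learnability condition, so it changes the worst-case rate.

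*Techniques.* Our telescoping sum comes from chaining (Dudley, 1967) and multilevel Monte Carlo (Giles, 2008). Cesa-Bianchi et al. (2017) used chaining under partial feedback. We linearize the logistic function by self-concordance (Bach, 2010; Faury et al., 2020). The scheme of estimating, verifying and falling back follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). The lower bounds use a change of measure in the manner of Lai and Robbins (1985).

## 2 Problem Setting

There are $K\ge2$ arms with known costs $c_k\ge0$. Write $C_k=c_1+\dots+c_k$, $C_{ij}=C_j-C_i$ and $D=C_{1K}$. In each round $t$:

1. The environment draws a context $x_t$, a hidden label $Y_t\in\{0,1\}$ and outputs $Y^1_t,\dots,Y^K_t\in\{0,1\}$. Rounds are i.i.d.
2. The learner sees $x_t$ and selects $I_t\in[K]$.
3. The learner observes $Y_t^1,\dots,Y_t^{I_t}$.

Let $\gamma_k(x)=\mathbb P\{Y^k\ne Y\mid x\}$. These error rates need not be ordered. The optimal arm $i^\star(x)$ is the largest minimizer of $\gamma_k(x)+C_k$. The expected regret on an instance $P$ is
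$$R_T(P)=\mathbb E\sum_{t=1}^T\Big(\gamma_{I_t}(x_t)+C_{I_t}-\min_k\,(\gamma_k(x_t)+C_k)\Big).$$

### 2.1 Contextual Weak Dominance

Let $Z_{ij}=\mathbf 1\{Y^i\ne Y^j\}$ and $p_{ij}(x)=\mathbb E[Z_{ij}\mid x]$. Then $p_{kk}=0$, the $p_{ij}$ obey the triangle inequality, and $|\gamma_i-\gamma_j|\le p_{ij}$. An instance satisfies *contextual weak dominance with margin* $\xi>0$ if, for all $x$ and with $i^\star=i^\star(x)$,
$$p_{i^\star j}(x)\le C_{i^\star j}-\xi\qquad\text{for all }j>i^\star.\tag{1}$$
An arm $j>i^\star$ then has regret at most $2C_{i^\star j}$. Optimality of $i^\star$ gives
$$p_{ki^\star}(x)\ge C_{ki^\star}\qquad\text{for all }k<i^\star.\tag{2}$$

### 2.2 Parameterization of Pairwise Disagreement Probability

Let $\mu(z)=1/(1+\mathrm e^{-z})$.

**Assumption 1** (Verma et al., 2020a). For each $i<j$ there are a known feature map $\Phi_{ij}$ and an unknown $\theta_{ij}\in\mathbb R^d$ with $p_{ij}(x)=\mu(\Phi_{ij}(x)^\top\theta_{ij})$. Moreover:

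- $\|\Phi_{ij}(x)\|\le1$ for all $x$;
- $\mathbb E[\Phi_{ij}(X)\Phi_{ij}(X)^\top]\succeq\lambda I$ with $\lambda>0$;
- $\dot\mu(\Phi_{ij}(x)^\top\theta)\ge\kappa>0$ whenever $\|\theta-\theta_{ij}\|\le1$.

In particular, $\kappa\le p_{ij}\le1-\kappa$. Since $\dot\mu(z)\le \mathrm e^{-|z|}$, we also have $\|\theta_{ij}\|\le S:=\log(1/\kappa)/\sqrt\lambda$.

An arm with $C_{1k}>1$ is never optimal. By (1), neither is an arm $k<K$ with $c_{k+1}<\kappa$. Deleting these arms, while keeping the cumulative costs of the others, preserves (1). We therefore assume throughout that
$$D\le1\qquad\text{and}\qquad c_k\ge\kappa\ \text{ for }k\ge2 .$$
Then $K\le1+1/\kappa$, and each round contributes at most $2$ to the regret.

For fixed costs, $d$, $\lambda$ and $\kappa$, let $\mathcal P_\xi$ be the class of instances satisfying (1) and Assumption 1. Our object of study is the *optimal coefficient*
$$\mathfrak C=\inf_{\text{policies}}\ \sup_{P\in\mathcal P_\xi}\ \limsup_{T\to\infty}\frac{R_T(P)}{\log T}.$$

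## 3 Complexity of a Cascade

The lower bounds use a packing of the cumulative costs.

**Definition 1.** For $B\subseteq[K]$ with $|B|\ge2$, let $h(B)=\min_{i<j\in B}C_{ij}$. Define
$$G=\max_B\ h(B)\sum_{i<j\in B}C_{ij}.$$

The upper bound uses coverings at all scales.

**Definition 2.** For $s\ge0$, let $w_s=2^{1-s}D$. The *cells* of level $s$ are the intervals $[C_1+nw_s,\,C_1+(n+1)w_s)$, $n\ge0$. Let $k_s$ be the last arm whose cumulative cost lies in the same level-$s$ cell as $C_k$, and let $A_s=\{k_s:k\in[K]\}$. Define
$$a_s=w_s\sum_{i<j\in A_s}(C_{ij}+w_s),\qquad \Gamma=\Big(\sum_{s\ge1}\sqrt{a_s}\Big)^2 .$$

The two quantities are close.

**Lemma 1.** *$G\ge D^2$ and $\Gamma=O(\min\{KD^2,\ G\log^2K\})$, with a universal constant.*

All proofs are in the supplementary material.

## 4 Lower Bounds for Contextual USS

**Condition 1.** $d\ge2$, $\lambda\le1/(16d)$, $D\le1/4$, $c_k\ge20\kappa$ for $k\ge2$, and $\xi\le\kappa$.

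The requirements on $\lambda$, $D$ and $c_k$ differ only by constant factors from what always holds. The substantive restriction is $\xi\le\kappa$.

Our hard instance has a context for each arm $i$ in the left half of a packing, each arm $j$ in the right half, and all but one of the coordinates. At that context, arm $i$ is optimal and constraint (1) is tight for $j$. An alternative instance raises $p_{ij}$ by $2\xi$ and makes $j$ optimal. The change is hidden inside a rare event on which the arms of the packing answer at random. Because it affects only one pair of the packing, the learner must examine every pair.

**Theorem 1 (Regret Lower Bound).** *Under Condition 1, there are a finite family $\mathcal H\subset\mathcal P_\xi$ and an instance $P\in\mathcal H$ such that, for every policy and every $T$,*
$$R_T(P)\ge\frac{dG}{64\,\xi^2}\,\log\frac{\xi T}{2dK^2\max_{P'\in\mathcal H}R_T(P')}.$$
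*In particular, $\mathfrak C\ge dG/(64\xi^2)$.*

The policy may know $T$, $\xi$ and the context distribution. The next definition isolates the value of observing the outputs jointly.

**Definition 3.** Under *decoupled feedback*, selecting $I_t$ reveals one Bernoulli$(p_{ij}(x_t))$ variable for each pair $i<j\le I_t$. These variables are conditionally independent, and nothing else is revealed.

Each pair is observed in the same rounds, and with the same law, as before.

**Theorem 2.** *Assume Condition 1 and $\lambda\le1/(16Kd)$. Under decoupled feedback, Theorem 1 holds with $KdG/144$ in place of $dG/64$.*

**Remark 1.** USS-PD runs unchanged under decoupled feedback. An analysis that uses only the conditional law of each pair's indicator also applies to that model. No such analysis can go below the bound of Theorem 2.

## 5 Algorithm for Contextual USS: USS-CD

Our algorithm, USS-CD, works with chained disagreements. Let $J$ be the first level with $w_J\le\kappa$. Then $w_J>\kappa/2$, and $k_J=k$ and $k_0=K$ for every arm $k$.

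A *link* is a triple $e=(s,i,j)$ with $1\le s\le J$ and $i<j$ in $A_s$. For a link, put $i'=i_{s-1}$, $j'=j_{s-1}$ and $g_e=p_{ij}-p_{i'j'}$. The cells are nested, so any arms $i<j$ satisfy
$$p_{ij}=\sum_{s\le J:\ i_s<j_s}g_{(s,i_s,j_s)}.\tag{3}$$
If $k=i^\star(x)$, then (1) and the triangle inequality give
$$p_{k_sk_{s-1}}(x)\le p_{kk_s}(x)+p_{kk_{s-1}}(x)\le3w_s.\tag{4}$$
We also have
$$(Z_{ij}-Z_{i'j'})^2\le Z_{ii'}+Z_{jj'}.\tag{5}$$
Thus fine levels have many links, but the relevant observations at those levels have small variance.

Below, $\hat p_{ij}=\mu(\Phi_{ij}^\top\hat\theta_{ij})$ is an estimate, $\hat p_{kk}=0$, and $\hat g_e=\hat p_{ij}-\hat p_{i'j'}$. Identity (3) holds for these too. The next lemma says where to sample in order to verify one link.

**Lemma 2.** *Let $e=(s,i,j)$ be a link and $0<\varepsilon\le\kappa$. Let $F'$ be a nonempty finite set of contexts on which $\hat p_{ii'}\le4w_s$ and $\hat p_{kl}(1-\hat p_{kl})\ge\kappa/2$ for all $k<l$. From $\hat p$ one can compute weights $b:F'\to[0,\infty)$, with $O(d^2)$ nonzero values and sum at most $5\cdot10^4dw_s/\varepsilon^2$, that have the following property.*

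*Suppose that numbers $r(x)$ satisfy $\delta:=\sum_xb(x)r(x)^2\le1$ and that, wherever $b>0$,*
$$(p_{kl}-\hat p_{kl})^2\le r^2\min\{p_{kl}+\hat p_{kl},\ 2-p_{kl}-\hat p_{kl}\}\qquad(k<l\le j'),\tag{6}$$
$$(g_e-\hat g_e)^2\le r^2\,(p_{ii'}+p_{jj'}+\hat p_{ii'}+\hat p_{jj'}).\tag{7}$$
*Then $|g_e(x)-\hat g_e(x)|\le\varepsilon\sqrt\delta$ at every $x\in F'$ with $p_{jj'}(x)\le4w_s$.*

Put $L=\log T$, $m=\lceil\sqrt L\rceil$ and $\operatorname{dist}(x,x')=S\max_{i<j}\|\Phi_{ij}(x)-\Phi_{ij}(x')\|$. Every $p_{ij}$ is $1$-Lipschitz for this distance.

As a safeguard, the algorithm keeps a confidence set for each pair. With sums over the earlier rounds in which $(i,j)$ was observed, let $V_{ij}=I+\sum\Phi_{ij}\Phi_{ij}^\top$ and
$$\Theta_{ij}=\Big\{\theta:\ \|\theta\|\le S,\ \ \Big\|\sum\big(Z_{ij}-\mu(\Phi_{ij}^\top\theta)\big)\Phi_{ij}\Big\|^2_{V_{ij}^{-1}}\le d\log(1+T)+2\log(K^2T)\Big\}.$$
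Arm $j$ is *refuted* in round $t$ if, for some $i<j$, every $\theta\in\Theta_{ij}$ has $\mu(\Phi_{ij}(x_t)^\top\theta)<C_{ij}$. Arm $1$ is never refuted.

---

**USS-CD.** *Input:* $T$, the costs, the feature maps, $\lambda$ and $\kappa$.

**1. Pilot.** Select arm $K$ for $m$ rounds, and let $F$ be the set of contexts seen. Let $\hat\theta_{ij}$ minimize $\|\sum_{t\le m}(Z_{ij}-\mu(\Phi_{ij}^\top\theta))\Phi_{ij}\|$ over $\|\theta\|\le S$. For $x\in F$, set
$$\hat\imath(x)=\min\{i:\ \hat p_{ij}(x)\le C_{ij}-L^{-1/8}\ \text{ for all }j>i\}.$$
Let $\zeta$ be the smallest of $\kappa$ and the numbers $C_{\hat\imath(x)j}-\hat p_{\hat\imath(x)j}(x)$ with $x\in F$ and $j>\hat\imath(x)$. Abort unless every $x\in F$ satisfies, with $i=\hat\imath(x)$,
$$\hat p_{kl}(1-\hat p_{kl})\ge\kappa/2\quad(k<l),\qquad \hat p_{i_si_{s-1}}\le4w_s\quad(1\le s\le J).\tag{8}$$

**2. Design.** Set $\varepsilon_s^2=\frac{\zeta^2}4\sqrt{a_s/\Gamma}$. For each link $e=(s,i,j)$, let $F_e$ consist of the $x\in F$ for which $\hat\imath(x)$ lies in the level-$s$ cell of $i$. If $F_e\neq\emptyset$, obtain weights $b_e$ from Lemma 2 with $F'=F_e$ and $\varepsilon=\varepsilon_s$. Let $W$ be the sum of $5\cdot10^4dw_s/\varepsilon_s^2$ over all links, and set $\tau=\min\{\zeta/6,\,1/(24W)\}$.

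**3. Verification.** A *probe* is a pair $(e,x)$ with $b_e(x)>0$. Process the probes one at a time.

- For the current probe, select the arm $j'$ of $e$ whenever $\operatorname{dist}(x_t,x)\le\tau$, until $\lceil32b_e(x)L\rceil+m$ samples are collected. In other rounds, select the default arm.
- Abort if, for some $k<l\le j'$, the average of $Z_{kl}$ over these samples differs from $\hat p_{kl}(x)$ by more than $2\tau$.
- Abort if probes remain unfinished after round $L^2$.

**4. Exploitation.** After finishing or aborting, always select the default arm.

*Default arm.* Let $x$ be a point of $F$ nearest to $x_t$. The default is $\hat\imath(x)$ if there has been no abort, $\operatorname{dist}(x_t,x)\le\tau$, and $\hat\imath(x)$ is unrefuted. Otherwise it is the largest unrefuted arm.

---

**Remark 2.** The algorithm does not use $\xi$. Restarting it with horizons $2^{2^n}$ removes the need to know $T$ and multiplies the coefficient by at most $4$.

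### 5.1 Regret Analysis of USS-CD

Fix $P\in\mathcal P_\xi$. In the next three lemmas, $T$ is sufficiently large, and implicit constants may depend on $P$ but not on $T$. The first lemma limits how often the algorithm goes too deep.

**Lemma 3.** *With probability at least $1-1/T$, the optimal arm is never refuted, and an unrefuted arm larger than $i^\star(x_t)$ is selected in only $O(L^2)$ rounds.*

The second shows that a verified pilot does not stop too early.

**Lemma 4.** *With probability at least $1-1/T$, either USS-CD aborts, or $\hat\imath(x)\ge i^\star(x')$ for all $x\in F$ and all $x'$ with $\operatorname{dist}(x,x')\le\tau$.*

The third describes a typical run.

**Lemma 5.** *With probability $1-\exp(-\Omega(L^{1/6}))$, all of the following hold.*

1. *There is no abort, and $\zeta\ge\min\{\xi,\kappa\}/2$.*
2. *In every round, a nearest point $x\in F$ satisfies $\operatorname{dist}(x_t,x)\le\tau$ and $\hat\imath(x)=i^\star(x_t)$.*
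3. *Every context $x_t$ sampled by a probe $(e,x)$ has $i^\star(x_t)=\hat\imath(x)$.*

**Theorem 3 (Regret Upper Bound).** *There is a universal constant $c_0$ such that, for every $\xi>0$ and every $P\in\mathcal P_\xi$, USS-CD satisfies*
$$\limsup_{T\to\infty}\frac{R_T(P)}{\log T}\le\frac{c_0\,d\,\Gamma}{\min\{\xi,\kappa\}^2}.$$

**Corollary 1.** *Under Condition 1,*
$$\frac{dG}{64\xi^2}\ \le\ \mathfrak C\ \le\ O\Big(\frac d{\xi^2}\min\{KD^2,\ G\log^2K\}\Big).$$
*For $D=1/4$, the quantity $\mathfrak C\,\xi^2/d$ has the following orders. The last column assumes $\lambda\le1/(16Kd)$. Constants depend on $\alpha$ in the second row and are universal in the others.*

| Costs | Actual feedback | Decoupled feedback |
|---|---|---|
| equal | $\Theta(K)$ | $\Omega(K^2)$ |
| $c_k\propto k^{-\alpha}$, $1<\alpha<3/2$ | $\Theta(K^{3-2\alpha})$ | $\Omega(K^{4-2\alpha})$ |
| $c_k\propto2^k$ | $\Theta(1)$ | $\Omega(K)$ |

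Under the actual feedback, neither bound involves $\lambda$ or $\kappa$. The last row shows that, when each test costs twice as much as the previous one, the coefficient does not grow with the length of the cascade.

## 6 Conclusion and Future Directions

For $\xi\le\kappa$, the worst-case regret of contextual USS is of order $Kd\log T/\xi^2$, and the packing functional $G$ describes individual cascades up to $O(\log^2K)$. For small $\lambda$, the joint law of the outputs is worth a factor of at least order $K$ in the worst case, and at least order $K/\log^2K$ for every cascade satisfying Condition 1.

Three questions remain. The $\log^2K$ gap for general costs is open. For $\xi>\kappa$ our upper bound still holds, but we have no matching lower bound. Finally, Theorem 3 is asymptotic: its constant is large, and its $o(\log T)$ term depends on the instance. A practical finite-time version of chaining would be valuable.

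---

# Supplementary Material

We use the following standard results.

**(F1) Bretagnolle–Huber inequality** (Lattimore and Szepesvári, 2020, Theorem 14.2). For any event $E$, $Q(E)+Q'(E^c)\ge\frac12\mathrm e^{-\mathrm{KL}(Q\|Q')}$.

**(F2) Kiefer–Wolfowitz theorem** (ibid., Theorem 21.1, applied in the span of the vectors). For finitely many vectors $z_x\in\mathbb R^n$, there is a probability vector $\pi$ with at most $n(n+1)/2$ nonzero entries such that $\max_x(z_x^\top\theta)^2\le n\sum_x\pi(x)(z_x^\top\theta)^2$ for all $\theta$.

**(F3) Self-normalized bounds** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\phi_t\in\mathbb R^d$ be predictable with $\|\phi_t\|\le1$, let $\epsilon_t\in[-1,1]$ be martingale differences, and let $V_t=I+\sum_{n\le t}\phi_n\phi_n^\top$. With probability at least $1-\delta$, for all $t\le T$,
$$\Big\|\sum_{n\le t}\epsilon_n\phi_n\Big\|^2_{V_t^{-1}}\le d\log(1+T)+2\log(1/\delta).$$
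Moreover, $\sum_{t\le T}\|\phi_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T)$.

**(F4) Method of types** (Cover and Thomas, 2006, Section 11.1). The empirical law of $n$ i.i.d. draws from $Q$ on $N$ symbols has at most $(n+1)^N$ possible values. It equals a given $\hat Q$ with probability at most $\mathrm e^{-n\mathrm{KL}(\hat Q\|Q)}$.

Since $\dot\mu\le\mu$ and $|\ddot\mu|\le\dot\mu$, shifting the argument by $u$ changes $\mu$ and $\dot\mu$ by a factor of at most $\mathrm e^{|u|}$. Integrating gives
$$|\mu(z+u)-\mu(z)|\ge\tfrac12\dot\mu(z)\min\{|u|,1\},\tag{9}$$
$$|\mu(z+u)-\mu(z)-\dot\mu(z)u|\le\dot\mu(z)u^2\qquad\text{for }|u|\le1.\tag{10}$$

## A Missing proofs from Section 3

### A.1 Proof of Lemma 1

Taking $B=\{1,K\}$ gives $G\ge D^2$.

For $s\ge1$ we have $w_s\le D$ and $|A_s|\le\min\{K,2^s\}$. Hence
$$\sqrt{a_s}\le\sqrt2\,D\min\{2^{s/2},\,K2^{-s/2}\}.\tag{11}$$
Summing the two geometric series gives $\Gamma=O(KD^2)$.

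Now fix $s\ge1$. Let $B\supseteq\{1,K\}$ be maximal subject to $h(B)\ge w_s$, and put $\Sigma=\sum_{i<j\in B}C_{ij}$. Map each arm of $A_s$ to a member of $B$ at cost distance less than $w_s$. An interval of length $2w_s$ meets at most three cells, so each member has at most three preimages.

At most nine pairs $i<j$ map to given members $k<l$, and each satisfies $C_{ij}+w_s\le C_{kl}+3w_s\le4C_{kl}$. At most $3|B|$ pairs map to a single member, and each satisfies $C_{ij}+w_s\le3w_s$. Since $\Sigma\ge|B|w_s/2$, we obtain
$$a_s\le(36+18)\,w_s\Sigma\le54G.$$
Use this bound for $s\le2\log_2K$. By (11), the other levels contribute $O(D)=O(\sqrt G)$ to $\sqrt\Gamma$. ∎

## B Missing proofs from Section 4

### B.1 The hard instances

Fix $B\subseteq[K]$ with $1\in B$ and $n=|B|\ge2$. Put
$$h=h(B),\qquad\eta=12\kappa,\qquad\beta=\sqrt{2\lambda d}.$$
Condition 1 gives $20\xi\le20\kappa\le h\le1/4$ and $\beta^2\le1/8$.

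Let $B^-$ consist of the first $\lfloor n/2\rfloor$ members of $B$, and let $B^+=B\setminus B^-$. The *block* of $i\in B$ consists of $i$ and the later arms that precede the next member of $B$, if there is one. The blocks partition $[K]$. For $i<j$ in $B$, let $\Pi_{ij}$ be the set of pairs $(k,l)$ with $k$ in the block of $i$ and $l$ in the block of $j$.

**Random outputs.** Under the law $U$, all outputs are independent fair bits. Under $U_B$, the outputs are constant on each block, and the block values are independent fair bits.

The *$(i,j,\epsilon)$-tilt* of $U_B$ has density $1+\epsilon$ on $\{Y^i\ne Y^j\}$ and $1-\epsilon$ elsewhere. It raises the disagreement probability of each pair in $\Pi_{ij}$ by $\epsilon/2$. It changes no other disagreement probability, because distinct parities of fair bits are uncorrelated. It also preserves the law of $(Y^1,\dots,Y^{j-1})$. For $|\epsilon|\le1/2$, the divergence from $U_B$ to its tilt is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$.

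**The instance $P$.** There are two kinds of context. Each kind has total probability $1/2$, spread uniformly. For continuous contexts, represent these types by subintervals of $[0,1]$.

*Critical contexts* are triples $(i,j,a)\in B^-\times B^+\times[d-1]$. The label is $Y=Y^i$, and the outputs have law
$$\eta U+hU_B+(1-\eta-h)Q_{ij}.$$
Under $Q_{ij}$, the outputs are constant on each of the ranges $k<i$, $i\le k<j$ and $k\ge j$. The three values are fair bits, and the first is independent of the other two. The last two differ with the probability that makes $p_{ij}=C_{ij}-\xi$ in the mixture. This choice is possible because $(\eta+h)/2\le h-\xi\le C_{ij}-\xi\le1/2$. For $k<l$ we get
$$p_{kl}=\begin{cases}\eta/2&\text{if $k$ and $l$ share a block},\\ 1/2&\text{if }k<i\le l,\\ C_{ij}-\xi&\text{if }i\le k<j\le l,\\ (\eta+h)/2&\text{otherwise.}\end{cases}\tag{12}$$

*Background contexts* are pairs $(a,\pm)$ with $a\in[d-1]$. The label is $Y=Y^1$. The outputs follow $U$ with probability $\eta$ and $U_B$ with probability $\eta$, and otherwise they all equal one fair bit. Thus $p_{kl}$ is $\eta/2$ within a block and $\eta$ across blocks.

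**Features.** Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis and $M=2\log(2/\eta)$. Using the probabilities of $P$, define
$$\Phi_{kl}(x)=\frac{\mu^{-1}(p_{kl}(x))}M\,\mathbf e_0+\begin{cases}\mathbf e_a/2&\text{if }x=(i,j,a)\text{ and }(k,l)\in\Pi_{ij},\\ \pm\beta \mathbf e_a&\text{if }x=(a,\pm),\\0&\text{otherwise.}\end{cases}$$
Then $P$ follows the logistic model with $\theta_{kl}=M\mathbf e_0$. Its disagreement probabilities lie in $[\eta/2,1/2]$, so the first coordinate has magnitude at most $1/2$ and $\|\Phi_{kl}\|\le1$.

At background contexts the first coordinate has magnitude at least $1/4$, because $(1-\eta)^2\ge2\eta$. Averaging over the signs shows that these contexts alone contribute a diagonal second-moment matrix. Its entries are at least $\min\{1/32,\ \beta^2/(2(d-1))\}\ge\lambda$.

**The alternatives.** For each critical context $(i,j,a)$, define $P_{ija}$ with the same features and context distribution. For $(k,l)\in\Pi_{ij}$, add $\vartheta\mathbf e_a$ to $\theta_{kl}$, where
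$$\vartheta=2\big(\mu^{-1}(C_{ij}+\xi)-\mu^{-1}(C_{ij}-\xi)\big)\le6\xi/C_{ij}\le0.3.$$
The first inequality holds because $p(1-p)\ge0.7\,C_{ij}$ when $|p-C_{ij}|\le\xi$. Only three contexts are affected, and we realize the new probabilities as follows.

- At $(i,j,a)$, the probabilities in $\Pi_{ij}$ become $C_{ij}+\xi$. Replace $U_B$ by its $(i,j,4\xi/h)$-tilt, and set $Y=Y^j$.
- At $(a,\pm)$, they move from $\eta$ by at most $\eta(\mathrm e^{\beta\vartheta}-1)\le1.1\,\eta\beta\vartheta$. Replace $U_B$ by the $(i,j,\epsilon)$-tilt that gives the required value. It has $|\epsilon|\le14\beta\xi/C_{ij}\le0.35$.

Let $\mathcal H$ consist of $P$ and all the $P_{ija}$.

**Membership in $\mathcal P_\xi$.** All disagreement probabilities remain in $[\eta/2,1/2]$. The slope in Assumption 1 is therefore at least $\eta/(4\mathrm e)\ge\kappa$.

At every context of every instance, $Y=Y^o$ for some arm $o$, so $\gamma_k=p_{ko}$. We claim that
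$$p_{ol}\le C_{ol}-\xi\quad(l>o),\qquad p_{ko}\ge C_{ko}+\xi\quad(k<o).\tag{13}$$

- At a background context, $o=1$ and $p_{1l}\le15\kappa\le c_2-\xi$.
- At an unchanged critical context, $o=i$. Apply (12), using $\eta/2\le20\kappa-\xi$, $(\eta+h)/2\le h-\xi$ and $1/2\ge D+\xi$.
- At the changed critical context, $o=j$. The cases $l>j$ and $k<i$ are as before. If $k$ is in the block of $i$, then $p_{kj}=C_{ij}+\xi\ge C_{kj}+\xi$. For the remaining $k<j$, we have $p_{kj}=C_{ij}-\xi\ge C_{kj}+h-\xi\ge C_{kj}+\xi$.

By (13), arm $o$ is optimal and (1) holds. Every other arm has regret at least $\xi$, and an arm $l>o$ has regret at least $C_{ol}$.

### B.2 Proof of Theorem 1

Choose $B$ attaining $G$. We may assume $1\in B$, since replacing the smallest member by $1$ decreases no gap. Let $\mathrm{KL}_{ija}$ be the divergence from the law of the $T$-round history under $P$ to its law under $P_{ija}$.

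*Each divergence must be large.* In any round, the context $(i,j,a)$ occurs with probability at least $2/(dK^2)$, independently of the past. Condition on its occurrence and apply (F1) to the event $\{I_t\ne i\}$. Summing over $t$ gives
$$R_T(P)+R_T(P_{ija})\ge\frac{\xi T}{dK^2}\,\mathrm e^{-\mathrm{KL}_{ija}}.$$
Hence
$$\mathrm{KL}_{ija}\ge\Lambda:=\log\frac{\xi T}{2dK^2\max_{P'\in\mathcal H}R_T(P')}.\tag{14}$$

*Large divergences cost regret.* Let $N_{ija}$ be the expected number of rounds, under $P$, with context $(i,j,a)$ and $I_t\ge j$. Let $N'_{ja}$ be the same count for the contexts $(a,\pm)$. In all other rounds the observation has the same law in both instances.

By convexity of KL, a counted critical round contributes at most $h(4\xi/h)^2$. A counted background round contributes at most $\eta(14\beta\xi/C_{ij})^2$. Since $\eta\le0.6h$, the chain rule gives
$$\mathrm{KL}_{ija}\le\frac{16\xi^2}h\,N_{ija}+\frac{120\,h\beta^2\xi^2}{C_{ij}^2}\,N'_{ja}.\tag{15}$$

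At most $q$ pairs in $B^-\times B^+$ have ranks in $B$ that differ by $q$, and each such pair has $C_{ij}\ge qh$. So every arm $I$ satisfies
$$\sum_{(i,j)\in B^-\times B^+,\ j\le I}\frac1{C_{ij}}\le\sum_{1\le q\le C_{1I}/h}\frac1h\le\frac{C_{1I}}{h^2}.$$
Split $R_T(P)=R^{\rm crit}+R^{\rm back}$ by the kind of context. A counted critical round has regret at least $C_{ij}$, and a background round has regret at least $C_{1I_t}$. Multiplying (15) by $C_{ij}$ and summing therefore gives
$$\sum_{i,j,a}C_{ij}\mathrm{KL}_{ija}\le\frac{16\xi^2}hR^{\rm crit}+\frac{120\beta^2\xi^2}hR^{\rm back}\le\frac{16\xi^2}hR_T(P).\tag{16}$$

Finally, let $z$ lie between the cumulative costs of $B^-$ and those of $B^+$. Then
$$\sum_{B^-\times B^+}C_{ij}\ge\lfloor n/2\rfloor\sum_{k\in B}|C_k-z|\ge\frac12\sum_{i<j\in B}C_{ij}=\frac G{2h}.$$
Together with (14) and (16), this yields $R_T(P)\ge(d-1)G\Lambda/(32\xi^2)$ when $\Lambda\ge0$. Since $d-1\ge d/2$, the stated inequality follows. It is trivial when $\Lambda<0$.

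A policy with a finite coefficient has regret $O(\log T)$ on the finite family $\mathcal H$. For such a policy $\Lambda\ge(1-o(1))\log T$, which gives the bound on $\mathfrak C$. ∎

### B.3 Proof of Theorem 2

Use the construction with $B=[K]$. Each block is now a single arm, so $P_{ija}$ changes only the pair $(i,j)$. Inequality (14) still holds.

At the critical context, the divergence between the two Bernoulli laws is at most
$$\frac{4\xi^2}{(C_{ij}+\xi)(1-C_{ij}-\xi)}\le\frac{6\xi^2}{C_{ij}}.$$
At background contexts, the previous bound applies by data processing. Hence
$$C_{ij}^2\,\mathrm{KL}_{ija}\le6\xi^2C_{ij}N_{ija}+120\,h\beta^2\xi^2N'_{ja}.$$
At most $KC_{1I}/(2h)$ pairs in $B^-\times B^+$ have $j\le I$, and now $\beta^2\le1/(8K)$. Summing gives
$$\sum_{i,j,a}C_{ij}^2\,\mathrm{KL}_{ija}\le8\xi^2R_T(P).$$

Let $B^*$ attain $G$, and put $n^*=|B^*|$. The average of $C_{ij}$ over the pairs of $B^*$ is at least $h(B^*)(n^*+1)/3$. By Cauchy–Schwarz, $\sum_{i<j\in B^*}C_{ij}^2\ge n^*G/3$. With $z$ as in Section B.2,
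$$\sum_{B^-\times B^+}C_{ij}^2\ge\lfloor K/2\rfloor\sum_{k\in[K]}(C_k-z)^2\ge\frac K3\cdot\frac1{n^*}\sum_{i<j\in B^*}C_{ij}^2\ge\frac{KG}9.$$
Thus $R_T(P)\ge(d-1)KG\Lambda/(72\xi^2)$, and we conclude as before. ∎

## C Missing proofs from Section 5

### C.1 Proof of Lemma 2

Write $w=w_s$ and
$$\rho=\frac{\varepsilon^2}{10^4w}\le\frac{2\varepsilon}{10^4}\le\frac{2\kappa}{10^4}.$$
For $k<l$, put $v_{kl}=\hat p_{kl}(1-\hat p_{kl})$ and $u_{kl}=\Phi_{kl}^\top(\theta_{kl}-\hat\theta_{kl})$. For $k=l$, set these quantities and $\Phi_{kl}$ to zero. Let $F''=\{x\in F':\hat p_{jj'}(x)\le11w\}$.

We apply (F2) five times:

- to the vectors $\sqrt{v_{kl}}\,\Phi_{kl}$ on $F'$, for each of the four pairs $ij$, $i'j'$, $ii'$ and $jj'$;
- to the vectors $(v_{ij}\Phi_{ij},\,-v_{i'j'}\Phi_{i'j'})\in\mathbb R^{2d}$ on $F''$, if $F''$ is nonempty.

Let $b$ be $d/\rho$ times the sum of these probability vectors. Its support and total weight are as claimed. Each of the probability vectors $\pi$ satisfies $\sum\pi r^2\le\rho\delta/d$.

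*Step 1: the four pairs are coarsely accurate.* Fix one of these pairs with distinct arms, and drop the indices. Put $\Delta=|p-\hat p|$. The minimum in (6) is at most $4v+\Delta$, so $r^2\ge\Delta^2/(4v+\Delta)$. The right side increases in $\Delta$, and (9) gives $\Delta\ge v\min\{|u|,1\}/2$. Hence
$$v\min\{u^2,1\}\le18r^2\qquad\text{wherever }b>0.\tag{17}$$

Let $\chi=1/\max\{1,\max_{F'}|u|\}$, so that $|\chi u|\le\min\{|u|,1\}$ on $F'$. Apply (F2) with the parameter $\chi(\theta-\hat\theta)$. By (17), $v(\chi u)^2\le18\rho\delta$ throughout $F'$. Since $v\ge\kappa/2$, we get $(\chi u)^2\le36\rho/\kappa<1$. If $\chi<1$, then $\max_{F'}|\chi u|=1$, a contradiction. So $\chi=1$, and on $F'$,
$$|u|\le1,\qquad vu^2\le18\rho\delta,\qquad \mathrm e^{-1}\le p/\hat p\le \mathrm e.\tag{18}$$

*Step 2: the difference is finely accurate.* Write $g_e-\hat g_e=\ell+y$, where $\ell=v_{ij}u_{ij}-v_{i'j'}u_{i'j'}$. By (10) and (18), $|y|\le36\rho\delta$ on $F'$. Where $b>0$, (17) also gives $|y|\le36r^2$, and so
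$$y^2\le1296\rho r^2\le wr^2.$$
At points of $F''$ with $b>0$, (7) and (18) give
$$(g_e-\hat g_e)^2\le(1+\mathrm e)\,15wr^2\le56wr^2.$$
Hence $\ell^2\le114wr^2$ at those points. Since $\ell$ is a linear function of the fifth family of vectors, (F2) gives, throughout $F''$,
$$\ell^2\le2d\cdot114w\cdot\rho\delta/d=228w\rho\delta\le\varepsilon^2\delta/4.$$
Also $|y|\le36\rho\delta\le\varepsilon\sqrt\delta/2$. Thus $|g_e-\hat g_e|\le\varepsilon\sqrt\delta$ on $F''$.

Finally, if $x\in F'$ has $p_{jj'}(x)\le4w$, then (18) gives $\hat p_{jj'}(x)\le4\mathrm ew\le11w$. So $x\in F''$. ∎

### C.2 Proof of Lemma 3

Apply (F3) to each pair with $\phi_t=\Phi_{ij}(x_t)\mathbf 1\{I_t\ge j\}$ and $\delta=1/(K^2T)$. With probability at least $1-1/T$, we have $\theta_{ij}\in\Theta_{ij}$ for all pairs and rounds. By (2), the optimal arm is then never refuted.

Take $\theta\in\Theta_{ij}$, and put $\Delta=\theta-\theta_{ij}$ and $V=V_{ij}$. Both parameters have norm at most $S$ and lie in $\Theta_{ij}$, so
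$$\dot\mu(S)\big(\|\Delta\|_V^2-4S^2\big)\le\Delta^\top\sum\big(\mu(\Phi_{ij}^\top\theta)-\mu(\Phi_{ij}^\top\theta_{ij})\big)\Phi_{ij}\le O(\sqrt L)\,\|\Delta\|_V.$$
Hence $\|\Delta\|_V=O(\sqrt L)$.

Suppose an unrefuted arm $j>i=i^\star(x_t)$ is selected. Then some $\theta\in\Theta_{ij}$ satisfies $\mu(\Phi_{ij}(x_t)^\top\theta)\ge C_{ij}\ge p_{ij}(x_t)+\xi$. This forces $\|\Phi_{ij}(x_t)\|^2_{V^{-1}}=\Omega(1/L)$. The pair $(i,j)$ is observed in this round, so the last part of (F3) allows only $O(L^2)$ such rounds per pair. ∎

### C.3 Proof of Lemma 4

Condition on the pilot. We may assume that (8) holds and that the probes request at most $L^2$ samples, since otherwise the algorithm aborts.

For the analysis, let every probe run to completion. This is possible because, almost surely, each ball around a pilot context has positive probability. The samples of a probe $(e,x)$ are i.i.d. from the law $Q$ of $(Y^1,\dots,Y^{j'})$ given $\operatorname{dist}(X,x)\le\tau$. Different probes are independent.

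Let $n$ be the sample size of a probe, let $\hat Q$ be its empirical law, and put
$$H^2=\sum\big(\sqrt{\hat Q}-\sqrt Q\big)^2\le\mathrm{KL}(\hat Q\|Q).$$
The number of probes is bounded independently of $T$. By (F4),
$$\mathbb P\Big\{\sum_{\rm probes}n\,\mathrm{KL}(\hat Q\|Q)>2L\Big\}\le(L^2+1)^{O(1)}\mathrm e^{-2L}\le1/T.$$
Outside this event, $\sum_{\rm probes}b_e(x)H^2\le1/16$. Assume this inequality, and assume that there is no abort.

*The hypotheses of Lemma 2 hold.* For any function $f$, Cauchy–Schwarz gives
$$|\mathbb E_{\hat Q}f-\mathbb E_Qf|\le H\sqrt{2\big(\mathbb E_{\hat Q}f^2+\mathbb E_Qf^2\big)}.\tag{19}$$
For each observed pair, $\mathbb E_{\hat Q}Z_{kl}$ is within $2\tau$ of $\hat p_{kl}(x)$, and $\mathbb E_QZ_{kl}$ is within $\tau$ of $p_{kl}(x)$.

Take $f=Z_{ij}-Z_{i'j'}$, and let $\sigma$ be the sum in parentheses in (7). If $(i,j)=(i',j')$, then (7) is trivial. Otherwise $\sigma\ge\kappa\ge6\tau$, and (5) bounds the sum of second moments in (19) by $\sigma+6\tau\le2\sigma$. Therefore
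$$|g_e(x)-\hat g_e(x)|\le2H\sqrt\sigma+6\tau\le r\sqrt\sigma,\qquad\text{where }r:=2H+6\tau/\sqrt\kappa.$$
This is (7). The same argument with $f=Z_{kl}$ and $\sigma=p_{kl}+\hat p_{kl}$, and then with $f=1-Z_{kl}$ and $\sigma=2-p_{kl}-\hat p_{kl}$, gives (6).

Since $r^2\le8H^2+12\tau$, the numbers $\delta_e=\sum_xb_e(x)r^2$ satisfy
$$\sum_e\delta_e\le\tfrac12+12\tau W\le1.$$

*Summing the chain.* Suppose that $x\in F$, $\operatorname{dist}(x,x')\le\tau$, and $i=\hat\imath(x)<j=i^\star(x')$. Each link $e_s=(s,i_s,j_s)$ in (3) has $x\in F_{e_s}$. By (4) at $x'$,
$$p_{j_sj_{s-1}}(x)\le3w_s+\tau\le4w_s.$$
So Lemma 2 applies to every link of the chain. By Cauchy–Schwarz,
$$|p_{ij}(x)-\hat p_{ij}(x)|\le\sum_s\varepsilon_s\sqrt{\delta_{e_s}}\le\Big(\sum_s\varepsilon_s^2\Big)^{1/2}\le\zeta/2.$$
The definition of $\zeta$ gives $\hat p_{ij}(x)\le C_{ij}-\zeta$. Hence $p_{ij}(x')\le C_{ij}-\zeta/2+\tau<C_{ij}$, which contradicts (2). ∎

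### C.4 Proof of Lemma 5

*The pilot is accurate.* Apply Hoeffding's inequality entrywise. With probability $1-\mathrm e^{-\Omega(m^{1/3})}$, every pair satisfies
$$\Big\|\sum_{t\le m}(Z_{ij}-p_{ij})\Phi_{ij}\Big\|\le\sqrt d\,m^{2/3},\qquad\sum_{t\le m}\Phi_{ij}\Phi_{ij}^\top\succeq\frac{\lambda m}2I.$$
The definition of $\hat\theta_{ij}$ and the mean value theorem then give
$$\dot\mu(S)\,\frac{\lambda m}2\,\|\hat\theta_{ij}-\theta_{ij}\|\le2\sqrt d\,m^{2/3}.$$
So $\hat p-p=O(L^{-1/6})=o(L^{-1/8})$, uniformly over contexts and pairs.

For large $T$, (1) and (2) now imply that $\hat\imath=i^\star$ on $F$ and that $\zeta\ge\zeta_0:=\min\{\xi,\kappa\}/2$. Check (8) passes by Assumption 1 and (4). The radius $\tau$ is an increasing function of $\zeta$, so $\tau\ge\tau_0$, its value at $\zeta_0$. Here $0<\tau_0<\xi$, and $\tau_0$ does not depend on $T$.

*The pilot covers the contexts.* The joint feature vector has compact support. Cover this support by finitely many $\operatorname{dist}$-balls of radius $\tau_0/2$ centred in it. Each has probability at least some $q_0>0$. With probability $1-\mathrm e^{-\Omega(m)}$, the set $F$ meets them all. Almost every context is then within $\tau_0$ of $F$. By (1) and (2), contexts at distance less than $\xi$ have the same optimal arm. This proves item 2.

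Suppose a probe at $x$ samples $x_t$, and let $x''\in F$ be nearest to $x_t$. Then $\operatorname{dist}(x,x'')\le2\tau\le\zeta/3$. If $x$ and $x''$ had different optimal arms $i<j$, then $p_{ij}$ would be at most $C_{ij}-\zeta+o(1)$ at one point and at least $C_{ij}$ at the other. This is impossible for large $T$. So $\hat\imath(x)=\hat\imath(x'')=i^\star(x_t)$, which proves item 3.

*Verification succeeds.* The probes request $O(L)$ samples, and each probe's ball has probability at least $q_0$. They finish by round $L^2$ with probability $1-\mathrm e^{-\Omega(L^2)}$.

Each probe has at least $m$ samples, and the mean of $Z_{kl}$ under its sampling law is within $\tau+o(1)$ of $\hat p_{kl}(x)$. By Hoeffding's inequality, all tests pass with probability $1-\mathrm e^{-\Omega(m)}$. This completes item 1. ∎

### C.5 Proof of Theorem 3

Failure of the event in Lemma 3 or Lemma 4 contributes at most $(2/T)\cdot2T=4$ to the expected regret.

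Suppose both events hold. After round $L^2$, every selected arm is unrefuted and at least $i^\star(x_t)$. By Lemma 3, the total regret is then $O(L^2)$. Failure of the event in Lemma 5 therefore adds only $O(L^2)\,\mathrm e^{-\Omega(L^{1/6})}=o(1)$.

When all three events hold, every default arm is optimal. Consider a sample of a probe $(e,x)$ with $e=(s,i,j)$. Its optimal arm $\hat\imath(x)$ lies in the level-$s$ cell of $i$, so its regret is at most
$$2C_{\hat\imath(x)j'}\le2(w_s+C_{ij}+2w_s)\le6(C_{ij}+w_s).$$
The pilot and the extra $m+1$ samples per probe cost $O(m)=o(L)$. The other samples cost at most
$$6\cdot32\cdot5\cdot10^4\,dL\sum_{s\le J}\frac{a_s}{\varepsilon_s^2}.$$
Finally,
$$\sum_{s\le J}\frac{a_s}{\varepsilon_s^2}=\frac{4\sqrt\Gamma}{\zeta^2}\sum_{s\le J}\sqrt{a_s}\le\frac{16\,\Gamma}{\min\{\xi,\kappa\}^2}.\qquad∎$$

### C.6 Proof of Corollary 1

The first claim combines Theorem 1, Theorem 3 and Lemma 1. For the table, by Theorems 1–3, it suffices to bound $G$ from below and $\Gamma$ from above.

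*Equal costs.* Taking $B=[K]$ gives $G\ge KD^2/6$. Lemma 1 gives $\Gamma=O(KD^2)$.

*Polynomial costs.* Taking $B=[K]$ gives $G=\Omega(K^{-\alpha}\cdot K^{3-\alpha})=\Omega(K^{3-2\alpha})$.

At level $s$, let $n=\min\{K,\lceil w_s^{-1/\alpha}\rceil\}$, so that $w_s=O(n^{-\alpha})$. Since $C_{kK}=O(k^{1-\alpha})$, the arms after $n$ occupy $O(n)$ cells. Thus $|A_s|=O(n)$ and $\sum_{k\in A_s}C_{kK}=O(n^{2-\alpha})$, which gives $a_s=O(w_sn^{3-\alpha})$. Up to constants, this bound grows geometrically in $s$ until $n=K$, where it is $O(K^{3-2\alpha})$, and it decays geometrically afterwards. Hence $\Gamma=O(K^{3-2\alpha})$.

*Doubling costs.* All but the last $s+O(1)$ arms lie in the first cell of level $s$. So $a_s=O(s^22^{-s}D^2)$ and $\Gamma=O(D^2)$, while $G\ge D^2$ by Lemma 1. ∎
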